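# Two Bits Suffice: A Short Proof of Subsystem Inconsistency in Partial Information Decomposition under Explicit Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial Information Decomposition (PID) splits the information that several sources carry about a target into atoms indexed by antichains. The main theorem of Lyu, Clark, and Raviv (2025) says that, under the redundancy axioms and independent identity, no fixed set of atoms sums to the mutual information in every three-source system. We give a short proof in which every variable is a function of two fair bits. Three systems with a single nonzero atom force three atoms into the sum. In the XOR system these atoms total three bits, while the mutual information is two.

Like the original argument, ours needs assumptions that the original statement does not list. Redundancies must be sums of atoms, nonzero atoms must lie below every set of sources that determines the system, and two particular atoms must be nonnegative. We show that the theorem fails if any one of these is dropped. The original argument also adds atoms over independent parts of a target, which ours avoids.

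## I. Introduction

Mutual information measures how much a group of sources reveals about a target, but not which sources reveal it. The Partial Information Decomposition (PID) of Williams and Beer [1] refines it into atoms, one for each antichain of sets of sources. The atoms are meant to add up to the mutual information, so that the whole equals the sum of its parts (WESP). See [2] for a survey of the proposed measures and axioms.

With three sources, this requirement conflicts with other natural ones. Using an XOR example from [3], Rauh et al. [4] showed that the identity axiom forces a negative atom. The weaker independent identity property [5] already does so [6], [7]. Lyu, Clark, and Raviv [8, Thm. 1] then argued that summing only some of the atoms cannot repair the conflict. They build a nine-bit system, decompose three parts of its target separately, and recombine the results to match the atoms of the XOR system. The same pair of systems is used in [9] against arbitrary functions of the atoms. In [10], the axioms are replaced by a model that prescribes the atoms, and two nine-bit systems are compared.

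A fixed sum can be refuted without constructing two systems with equal atoms, because it can be tested one atom at a time. Our contributions are as follows.

(i) We observe that the hypotheses listed in [8, Thm. 1] do not by themselves imply its conclusion. We isolate three further assumptions behind its proof, concerning sums, zeros, and signs of atoms.

(ii) Under these assumptions, we prove both assertions of the theorem from two fair bits and one short lemma, with no additivity over independent systems.

(iii) We show that the assumptions can be satisfied together and that none can be omitted.

The ingredients have earlier sources. The atoms of the XOR system were computed in [4]. Rauh [6, Lemma 3] showed that, under the Williams–Beer axioms, a perfect secret sharing scheme has a single nonzero atom. Schemes of this kind also occur as an intermediate step in [8]. Our simplification is to apply the summation rule directly to three small schemes.

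Section II gives the framework and the assumptions. Section III proves the theorem, Section IV treats the necessity of the assumptions, and Section V compares the proof with earlier ones.

## II. Partial Information Decomposition

All variables have finite alphabets, and information is measured in bits. A *system* $(\mathbf A,T)$ consists of a set of sources $\mathbf A$ and a target $T$. Throughout, $\mathbf S=\{S_1,S_2,S_3\}$ and $\{i,j,k\}=\{1,2,3\}$.

**Definition 1 (Redundancy Lattice).** Let $\mathcal A(\mathbf A)$ be the set of nonempty antichains of nonempty subsets of $\mathbf A$. We write $\beta\preceq\alpha$, and say that $\beta$ is *below* $\alpha$, if every member of $\alpha$ contains a member of $\beta$.

Antichains are written by their indices, so $\{1\}\{23\}$ means $\{\{S_1\},\{S_2,S_3\}\}$. Four elements of $\mathcal A(\mathbf S)$ will matter:
$$\alpha_1=\{1\}\{23\},\quad \alpha_2=\{2\}\{13\},\quad \alpha_3=\{3\}\{12\},\quad \gamma=\{12\}\{13\}\{23\}.$$

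**Definition 2 (PI-Family).** A *PI-family* assigns to each system $(\mathbf A,T)$ a function $\Pi^T_{\mathbf A}:\mathcal A(\mathbf A)\to\mathbb R$ that depends only on the joint distribution of the system. Its values are the *atoms*. The *redundancy* $\operatorname{Red}(\mathbf A\to T)$ is the atom at the antichain of all singletons. We put
$$\Sigma^T_{\mathbf A}(\alpha)=\sum_{\beta\preceq\alpha}\Pi^T_{\mathbf A}(\beta),$$
and abbreviate $\Pi^T_{\mathbf S}$ and $\Sigma^T_{\mathbf S}$ to $\Pi$ and $\Sigma$.

The axioms are numbered as in [8].

**PID Axiom 1 (WESP).** For nonempty $\mathbf C\subseteq\mathbf A$,
$$\Sigma^T_{\mathbf A}(\{\mathbf C\})=I(\mathbf C;T).\tag{1}$$

This is the axiom one hopes to replace, and we do not assume it. It implies *subsystem consistency*:
$$\Sigma^T_{\mathbf A}(\{\mathbf C\})=\Sigma^T_{\mathbf B}(\{\mathbf C\})\quad\text{for nonempty }\mathbf C\subseteq\mathbf A\cap\mathbf B.\tag{2}$$

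**PID Axiom 2 (Commutativity).** Redundancy does not depend on the order of the sources.

**PID Axiom 3 (Monotonicity).** Adding a source does not increase redundancy.

**PID Axiom 4 (Self-redundancy).** $\operatorname{Red}(S_i\to T)=I(S_i;T)$.

**Property 1 (Independent Identity).** If $S_i$ and $S_j$ are independent, and $T$ and $(S_i,S_j)$ determine each other, then $\operatorname{Red}(S_i,S_j\to T)=0$.

These conditions alone leave the atoms too free for an impossibility theorem.

**Observation 1.** Put $\Pi^T_{\mathbf A}(\{\mathbf B\})=I(\mathbf B;T)$, and give the value $0$ to every antichain with at least two members. Every redundancy of two or more sources is then zero, so Axioms 2–4 and Property 1 hold. Both sides of (2) equal $\sum_{\varnothing\ne\mathbf D\subseteq\mathbf C}I(\mathbf D;T)$. Yet the single atom $\Pi(\{123\})$ equals $I(\mathbf S;T)$ in every system.

Hence [8, Thm. 1] must be read together with the further conditions on which its proof relies. One of them refers to the following system [3], [4].

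*XOR system.* Let $x_1,x_2$ be independent fair bits, $x_3=x_1\oplus x_2$, and $X=(x_1,x_2,x_3)$. Take $S_i=x_i$ for all $i$, and $T=X$. Any two of the bits are independent and determine the third, and $I(\mathbf S;T)=2$.

**Assumption 1 (Sums).** In every three-source system,
$$\Sigma(\{i\})=\operatorname{Red}(S_i\to T),\qquad \Sigma(\{i\}\{j\})=\operatorname{Red}(S_i,S_j\to T).$$

In [1], both equalities hold by the definition of the atoms. The first is the single-source case of (2). The second appears in [8, Cor. 1] as a consequence of (2), but Section IV shows that it has to be assumed.

**Assumption 2 (Zeros).** If a nonempty $\mathbf B\subseteq\mathbf S$ *determines the system*, meaning that $H(\mathbf S,T\mid\mathbf B)=0$, then $\Pi(\beta)=0$ unless $\beta\preceq\{\mathbf B\}$.

The proof of [8, Lemma 6] applies this rule to pairs. We also apply it to single sources. When refuting fixed sums, we do so only to obtain $\Pi(\gamma)=0$ in our test systems. The vanishing of that atom in the nine-bit system of [8] is asserted there without a derivation.

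**Assumption 3 (Signs).** In every three-source system, $\Pi(\{1\}\{2\}\{3\})\ge0$. In the XOR system, $\Pi(\gamma)\ge0$.

The first inequality is a case of [8, Lemma 2], whose proof takes redundancy with a constant source to be zero. As for the second, [8] treats this atom as nonnegative in proving its Lemma 3 and as zero in its Lemma 6. We assume nothing about the signs of the other sixteen atoms.

## III. Limitations of Fixed Summation Rules

The following is [8, Thm. 1] with its assumptions made explicit.

**Theorem 1 (Subsystem Inconsistency).** *Let a PI-family satisfy PID Axioms 2–4, Property 1, and Assumptions 1–3.*

*(a) There is no set $\mathcal O\subseteq\mathcal A(\mathbf S)$ such that every three-source system satisfies*
$$I(\mathbf S;T)=\sum_{\beta\in\mathcal O}\Pi(\beta).\tag{3}$$

*(b) The family violates (2). Hence no replacement for PID Axiom 1 can make such a family subsystem consistent.*

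Besides the XOR system, we use three test systems built from the same bits.

*Test system $i$, for $i=1,2,3$.* Take $S_i=X$, $S_j=x_j$, $S_k=x_k$, and $T=x_i$. Here $I(\mathbf S;T)=I(S_i;T)=1$ and $I(S_j;T)=I(S_k;T)=0$.

One lemma, proved in Appendix A, handles all four systems.

**Lemma 1.** *Assume the hypotheses of Theorem 1. Suppose that every pair of sources determines the system $(\mathbf S,T)$ and has redundancy at most $0$. Then $\Pi(\alpha_i)=I(S_i;T)$ for each $i$, and $\Pi$ vanishes outside $\{\alpha_1,\alpha_2,\alpha_3,\gamma\}$.*

*Proof of Theorem 1.* In all four systems, every pair of sources determines the system. In the XOR system, every pair has redundancy $0$ by Property 1. In a test system, every pair contains a source independent of $T$, so its redundancy is at most $0$ by Axioms 2–4. Thus Lemma 1 applies.

In test system $i$, the source $S_i$ determines the system and $\gamma\not\preceq\{i\}$, so $\Pi(\gamma)=0$ by Assumption 2. In the XOR system, $\Pi(\gamma)\ge0$ by Assumption 3. We obtain the following values, with all other atoms zero.

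| System | $\Pi(\alpha_1)$ | $\Pi(\alpha_2)$ | $\Pi(\alpha_3)$ | $\Pi(\gamma)$ | $I(\mathbf S;T)$ |
|---|:-:|:-:|:-:|:-:|:-:|
| Test 1 | 1 | 0 | 0 | 0 | 1 |
| Test 2 | 0 | 1 | 0 | 0 | 1 |
| Test 3 | 0 | 0 | 1 | 0 | 1 |
| XOR | 1 | 1 | 1 | $\ge0$ | 2 |

(a) If (3) holds, the first three rows force $\alpha_1,\alpha_2,\alpha_3\in\mathcal O$. The last row then gives $2\ge3$.

(b) All four antichains in the table are below $\{12\}$, so $\Sigma(\{12\})\ge3$ in the XOR system. Now replace its source $S_3$ by $X$, keeping $S_1,S_2,T$. Both $\{S_1,S_2\}$ and $\{S_3\}$ determine the new system. By Assumption 2, $\Sigma(\{12\})$ and $\Sigma(\{3\})$ both equal the sum of all its atoms, so
$$\Sigma(\{12\})=\Sigma(\{3\})=I(X;X)=2.$$
The two systems share the subsystem $(S_1,S_2,T)$, so (2) would make their values of $\Sigma(\{12\})$ equal. ∎

With more hypotheses, the table also excludes more general rules. The second conclusion below is that of [9, Thm. 2], and it is obtained by the juxtaposition used in [8], [9].

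**Corollary 1.** *Assume the hypotheses of Theorem 1, and that $\Pi(\gamma)=0$ in the XOR system. Then no fixed real linear combination of the atoms equals $I(\mathbf S;T)$ in all three-source systems. If, in addition, atoms add when independent systems are juxtaposed coordinatewise, then no function of the atoms does.*

*Proof.* The atom vector of the XOR system is the sum of those of the test systems, but $2\ne1+1+1$. Under additivity, juxtaposing independent copies of the three test systems gives a system with the atoms of the XOR system and mutual information $3$. ∎

## IV. Necessity of the Assumptions

The next proposition shows that Theorem 1 is not vacuous and that no proof of it can simply omit one of the assumptions. It is proved in Appendix B and is not used in Section III.

**Proposition 1.**

*(i) Some PI-family satisfies all hypotheses of Theorem 1.*

*(ii) Omit Assumption 1, or Assumption 2, or either inequality of Assumption 3. Then some PI-family satisfies the remaining hypotheses, satisfies (2), and satisfies (3) for a fixed $\mathcal O$.*

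*(iii) Theorem 1(a) fails if Assumption 2 is required only for $|\mathbf B|\ge2$.*

## V. Discussion

*Comparison with the original proof.* The proof in [8] must find the atoms of a three-bit target that is only partly known to each source. It does so by adding the atoms of three independent sub-targets, a rule that is not among its axioms. Applying (3) to one-bit targets removes that system and that rule. Moreover, part (a) uses (2) only for single sources, whereas [8, Lemma 6] assumes it in full. The difference matters because, by part (b), adding all of (2) to our hypotheses would make them contradictory.

*Prescribed atoms.* The result of [10] concerns a different setting. There, each target coordinate is either determined by or independent of each set of sources. The atom at $\alpha$ is the joint entropy of the coordinates whose minimal determining sets form $\alpha$.

The witnesses of [10] can also be made smaller. Take independent fair bits $r,z_1,z_2,z_3$, and let $S_i=(z_i,\,r\oplus z_{i+1})$, with indices modulo $3$, and $T=(z_1,z_2,z_3)$. Any two sources determine all four bits, and $z_i$ is independent of each single source other than $S_i$. The prescribed atoms are therefore $1$ at each $\alpha_i$ and $0$ elsewhere. The XOR system has the same prescribed atoms, but its mutual information is $2$ rather than $3$.

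## References

[1] P. L. Williams and R. D. Beer. Nonnegative decomposition of multivariate information. arXiv:1004.2515, 2010.

[2] A. Liardi, K. J. A. Down, G. Blackburne, M. Neri, and P. A. M. Mediano. The mathematical landscape of partial information decomposition: A comprehensive review of properties and measures. arXiv:2603.06678, 2026.

[3] N. Bertschinger, J. Rauh, E. Olbrich, and J. Jost. Shared information—new insights and problems in decomposing information in complex systems. In *Proc. European Conference on Complex Systems 2012*, pages 251–269. Springer, 2013.

[4] J. Rauh, N. Bertschinger, E. Olbrich, and J. Jost. Reconsidering unique information: Towards a multivariate information decomposition. In *Proc. IEEE ISIT*, pages 2232–2236, 2014.

[5] R. A. A. Ince. Measuring multivariate redundant information with pointwise common change in surprisal. *Entropy*, 19(7):318, 2017.

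[6] J. Rauh. Secret sharing and shared information. arXiv:1706.06998, 2017.

[7] P. H. Matthias, A. Makkeh, M. Wibral, and A. J. Gutknecht. Novel inconsistency results for partial information decomposition. arXiv:2512.16662, 2025.

[8] A. Lyu, A. Clark, and N. Raviv. The whole is less than the sum of parts: Subsystem inconsistency in partial information decomposition. arXiv:2510.14864, 2025.

[9] A. Lyu, A. Clark, and N. Raviv. Multivariate partial information decomposition: Constructions, inconsistencies, and alternative measures. *Physical Review E*, 113(3):034102, 2026. arXiv:2508.05530.

[10] A. Lyu, A. Clark, and N. Raviv. Structural impossibility of antichain-lattice partial information decomposition. arXiv:2604.03869, 2026.

## Appendix

### A. Proof of Lemma 1

By Assumption 3 and Axioms 2 and 3,
$$0\le\Pi(\{1\}\{2\}\{3\})\le\operatorname{Red}(S_i,S_j\to T)\le0.$$
Assumption 1 says that $\Pi(\{1\}\{2\}\{3\})+\Pi(\{i\}\{j\})=\operatorname{Red}(S_i,S_j\to T)$. Hence $\Pi$ vanishes at $\{1\}\{2\}\{3\}$ and at each $\{i\}\{j\}$. These are all the antichains with at least two singletons.

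Suppose that $\Pi(\beta)\ne0$. By Assumption 2, each pair of sources contains a member of $\beta$. If $\beta$ has no singleton, then all three pairs belong to it, so $\beta=\gamma$. If its only singleton is $\{i\}$, then $\{jk\}$ belongs to it, so $\beta=\alpha_i$.

Of $\alpha_1,\alpha_2,\alpha_3,\gamma$, only $\alpha_i$ is below $\{i\}$. Assumption 1 and Axiom 4 therefore give $\Pi(\alpha_i)=\Sigma(\{i\})=I(S_i;T)$. ∎

### B. Proof of Proposition 1

**Step 1: Two auxiliary families.** For an antichain $\alpha$, let $\alpha'$ consist of its members that do not determine $T$. For $t\in\{0,1\}$, put
$$g_t(\alpha)=\begin{cases}H(T),&\alpha'=\varnothing,\\ I(\mathbf B;T),&\alpha'=\{\mathbf B\},\\ 0,&|\alpha'|=2,\\ -t,&|\alpha'|\ge3.\end{cases}$$
By Möbius inversion, there is a unique PI-family $G_t$ with $\Sigma^T_{\mathbf A}=g_t$. Its redundancies are the values of $g_t$ at antichains of singletons.

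Since $g_t(\{\mathbf B\})=I(\mathbf B;T)$, Axioms 1 and 4 hold. So do (2) and, with $\mathcal O=\mathcal A(\mathbf S)$, (3). The value $g_t(\alpha)$ depends neither on the order of the sources nor on the ambient set $\mathbf A$, which gives Axiom 2 and Assumption 1. Axiom 3 holds because adding a source can only enlarge $\alpha'$, and $H(T)\ge I(\mathbf B;T)\ge0\ge-t$.

In the setting of Property 1, the redundancy is $0$ if neither source determines $T$. If $S_i$ determines $T$, then $S_j$ is both a function of $S_i$ and independent of it. It is therefore constant, and $0\le\operatorname{Red}(S_i,S_j\to T)\le I(S_j;T)=0$.

For Assumption 2, let $\mathbf B$ determine $T$. The meet $\alpha\wedge\{\mathbf B\}$ consists of the minimal sets in $\alpha\cup\{\mathbf B\}$. It differs from $\alpha$ only in sets that determine $T$, so $g_t(\alpha\wedge\{\mathbf B\})=g_t(\alpha)$. Thus setting all atoms not below $\{\mathbf B\}$ to zero changes no sum $\Sigma(\alpha)$. By uniqueness of the inversion, those atoms are already zero.

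**Step 2: Part (ii).** We treat each omission in turn.

- *Second inequality of Assumption 3.* Use $G_0$, whose redundancies are nonnegative.
- *First inequality of Assumption 3.* Use $G_1$. In the XOR system, $g_1$ takes the values $-1,0,1,2$ at $\{1\}\{2\}\{3\}$, $\{i\}\{j\}$, $\alpha_i$, $\gamma$, respectively. The corresponding atoms are $-1,1,0,0$, so $\Pi(\gamma)\ge0$.
- *Assumption 2.* Use the family of Observation 1. It has $\Sigma(\{i\})=I(S_i;T)$ and $\Sigma(\{i\}\{j\})=0$, and all its atoms are nonnegative.
- *Assumption 1.* Change $G_0$ only in the three-source atoms of the XOR system. Assign $1/2$ to each of $\{1\}\{2\}$, $\{1\}\{3\}$, $\{2\}\{3\}$, $\gamma$, and $0$ to the rest. No redundancy changes. We have $\Sigma(\{i\})=1$ and $\Sigma(\{ij\})=\Sigma(\{123\})=2$, so Axiom 1 persists, and with it (2) and (3). The four nonzero atoms are positive and lie below every pair, so Assumptions 2 and 3 hold.

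**Step 3: Parts (i) and (iii).** The atom $\Pi(\gamma)$ does not occur in Axioms 2–4, Property 1, or Assumption 1.

For (i), take $G_0$ and reset $\Pi(\gamma)$ to $0$ in the XOR system. This preserves Assumption 2 and secures Assumption 3.

For (iii), take $G_0$ and reset $\Pi(\gamma)$ to $I(\mathbf S;T)$ in every three-source system. Assumption 3 holds, and Assumption 2 still holds for $|\mathbf B|\ge2$ because $\gamma\preceq\{\mathbf B\}$ for those sets. Now (3) holds with $\mathcal O=\{\gamma\}$. ∎
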